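# Distributed Prescribed Performance Control with Unknown Time-varying Gains: Which Regular Orientation Functions Work on Every Leader-rooted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orientation function is a static oscillating feedback that enforces prescribed performance on a single system with unknown control direction. This paper determines when one such function, shared by all agents, does the same for a network. We consider odd functions that have the form $A(\chi)\sin\phi(\chi)$ near the performance boundary, where $\chi$ is the logarithmically transformed error, $\phi''/\phi'$ is bounded, and the limits $\gamma=\lim A'/A$ and $\omega=\lim\phi'$ exist in $[0,\infty]$. We prove that such a function works on every fixed leader-rooted directed graph if and only if $\gamma+\omega=\infty$. In that case a memoryless protocol, with no filters, adaptive laws or agent identifiers, keeps all signals bounded and keeps the neighborhood errors within prescribed bounds that hold initially. The agents are unknown strict-feedback systems whose gains are time-varying and state-dependent, with fixed but unknown and possibly different signs. For agents in normal form that measure relative derivatives, the tracking errors converge to zero at a prescribed exponential rate. If $\gamma+\omega<\infty$, four integrators with measurable gains, bounded and bounded away from zero, already produce unbounded inputs.

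***Index terms*—** Multi-agent systems, unknown control directions, time-varying gains, prescribed performance, orientation functions.

## I. Introduction

Distributed tracking becomes much harder when the agents do not know their control directions. Each agent has to try both directions, and its trials enter the measurements of its neighbors. The standard tool is the Nussbaum gain [2]. It was applied to networks with identical unknown directions in [3] and with partially known directions in [4]. Arbitrary directions have been handled by giving different Nussbaum functions to different agents [5], by nonlinear PI terms [6], and by local reference generators [7]. Prescribed performance was added through a distributed filter by Li, Wang and Huang [1], and through a prescribed-time observer in [8]. All these controllers are dynamic.

With known directions, no controller dynamics are needed. The approximation-free design of [9] leads to static protocols for uncertain networks [10]–[12]. Related results cover funnel coupling [13] and event-based broadcasting [14]. For a single system, an unknown direction can also be handled statically, by the orientation functions of Zhang and Yang [15] or by the surjections used in funnel control [16], [17]. The multivariable result of [16] uses one oscillating factor for all channels, so it does not give a distributed protocol for agents with independent signs.

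Li, Wang and Huang [1, Section I] left open whether orientation functions extend to multi-agent systems, and developed their indirect framework instead. The difficulty is the following. For one system, it suffices to find a level near the boundary where the feedback points strongly inward. In a network, a neighbor of opposite sign is driven outward just as strongly at that level, and its motion can push the first agent through.

This paper answers the question for a class of orientation functions, called regular, that is described by a growth index $\gamma$ and a frequency index $\omega$.

1. If $\gamma+\omega=\infty$, one function serves every agent and every step of the design. This holds for any number of strict-feedback agents, any fixed leader-rooted graph and any pattern of fixed signs, with no restriction on how fast the gains vary (Theorem 1). For agents in normal form, relative measurements of the outputs and their derivatives give exponential convergence to zero with bounded inputs (Theorem 2).
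2. If $\gamma+\omega<\infty$, the function still works for every single agent, but it fails on a network of four integrators with suitably switching gains (Theorem 3). When $\omega>0$, it fails in finite time and with identical control directions.

The criterion separates familiar designs. For example, $s^2\sin s$ works on all these networks when $s$ is the tangent transformation of the error, and fails when $s$ is the logarithmic one. To our knowledge, neither direction of the criterion was known.

The recursion in our controller comes from [9], [15]. Diagonal dominance is a classical tool for high-gain control with known signs, see for instance [19]. The new ingredient is a family of sawtooth functions that can increase only by a negligible amount along trajectories, whatever the signs and time variation of the gains.

Section II states the problem and the key lemma. Section III contains the main results, Section IV gives examples, and Section V concludes. The two main technical proofs are in the Appendix.

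*Notations:* $\mathbf 1$ is the vector of ones. Inequalities between vectors or matrices are entrywise, and scalar functions act on vectors entrywise. Solutions are understood in the sense of Carathéodory.

*Graph Theory:* The followers are $1,\dots,N$ and the leader is node $0$. The constant weight $a_{ij}\ge0$ is positive when follower $i$ senses follower $j$, and $a_{ii}=0$. We set $b_i=1$ if follower $i$ senses the leader and $b_i=0$ otherwise. With $L$ the Laplacian of the follower graph, we write $W=L+\operatorname{diag}(b_i)$.

## II. Preliminaries and Problem Statement

### A. Orientation Functions

A *performance function* is a Lipschitz function $\rho:[0,\infty)\to(0,\infty)$ with a finite positive limit. The usual example is $(\rho_0-\rho_\infty)\exp(-\iota t)+\rho_\infty$. For a normalized error $\zeta\in(-1,1)$, let
$$\chi(\zeta)=\ln\frac{1+\zeta}{1-\zeta}.$$

**Definition 1.** An odd $C^1$ function $h:(-1,1)\to\mathbb R$ is a *regular orientation function* if, for $\zeta$ close to $1$,
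$$h(\zeta)=A(\chi(\zeta))\sin\phi(\chi(\zeta)),\tag{1}$$
where $A\in C^1$ and $\phi\in C^2$ have the following properties:

- $\mathcal P_1$) $A(\chi)\to\infty$ and $\phi(\chi)\to\infty$ as $\chi\to\infty$;
- $\mathcal P_2$) $\phi'>0$ and $\phi''/\phi'$ is bounded;
- $\mathcal P_3$) the limits $\gamma=\lim_{\chi\to\infty}A'/A$ and $\omega=\lim_{\chi\to\infty}\phi'$ exist in $[0,\infty]$.

We use the term orientation function for the whole feedback map, including the error transformation.

### B. Problem Formulation

Agent $i$ has order $n_i\ge1$ and dynamics
$$\dot x_{i,k}=f_{i,k}(t,\bar x_{i,k})+g_{i,k}(t,\bar x_{i,k})\,x_{i,k+1},\qquad k=1,\dots,n_i,\tag{2}$$
where $\bar x_{i,k}=(x_{i,1},\dots,x_{i,k})$. The input is $u_i=x_{i,n_i+1}$ and the output is $y_i=x_{i,1}$. All functions $f_{i,k}$ and $g_{i,k}$ are unknown. The agent measures its own state and the neighborhood error
$$z_i=\sum_j a_{ij}(y_i-y_j)+b_i(y_i-y_0),$$
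where $y_0$ is the leader's output. The tracking errors $e_i=y_i-y_0$ satisfy $z=We$.

Given performance functions $\rho_{i,1}$, the objectives are:

- $\mathcal O_1$: every maximal solution exists on $[0,\infty)$, and all states and inputs are bounded;
- $\mathcal O_2$: $|z_i(t)|<\rho_{i,1}(t)$ for all $i$ and all $t\ge0$.

**Assumption 1.** Every follower can be reached from the leader along a directed path.

**Assumption 2.** The signal $y_0$ is bounded and Lipschitz.

**Assumption 3.** The functions $f_{i,k}$ and $g_{i,k}$ are measurable in $t$ and continuous in the state. Each $g_{i,k}$ has a fixed, unknown sign. For every compact set $\mathcal K$, the functions $f_{i,k}$, $g_{i,k}$ and $1/g_{i,k}$ are bounded on $[0,\infty)\times\mathcal K$.

**Remark 1.** The plants of [1] have equal orders, known regressors, and $g_{i,k}=1$ for $k<n_i$. Here every direction is unknown. This includes the sign of $g_{i,1}$, through which the agents interact.

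### C. Some Useful Lemmas

**Lemma 1** ([10], [20]). Under Assumption 1, $W$ is a nonsingular $\mathcal M$-matrix. Every nonsingular $\mathcal M$-matrix has a nonnegative inverse. A matrix with nonpositive off-diagonal entries is a nonsingular $\mathcal M$-matrix if it maps some positive vector to a positive vector.

The next lemma is the basis of the positive results.

**Lemma 2.** Let $h$ be regular with $\gamma+\omega=\infty$. Let $\zeta:[t_0,T)\to(-1,1)^N$, $T\le\infty$, be locally absolutely continuous with
$$\dot\zeta=c(t)\big(\Gamma(t)h(\zeta)+d(t)\big),\qquad c(t)>0.\tag{3}$$
Suppose there are constants $s_j\in\{-1,1\}$, $p_j>0$, $\theta\in(0,1)$ and $\underline g,\bar g,D>0$ such that, for all $j$ and almost all $t$,
$$\underline g\le s_j\Gamma_{jj}\le\bar g,\qquad \sum_{i\ne j}p_i|\Gamma_{ij}|\le\theta p_j|\Gamma_{jj}|,\qquad |d_j|\le D.\tag{4}$$
Then $\|\zeta(t)\|_\infty\le\bar\zeta<1$ on $[t_0,T)$. The number $\bar\zeta$ depends only on $h$, on the constants in (4), and on an upper bound, smaller than one, for $\|\zeta(t_0)\|_\infty$.

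***Proof:*** See Appendix A. ∎

**Remark 2.** For $N=1$ the conclusion holds for every regular $h$. Choose $\bar\zeta\in(|\zeta(t_0)|,1)$ with $-s_1\underline g\,h(\bar\zeta)>D$. Then $[-\bar\zeta,\bar\zeta]$ is invariant. This is the known single-system argument.

**Remark 3.** The adaptive design of [1] rests on its Lemma 4. That lemma asserts that $V\ge0$ is bounded if $\dot V\le(\eta(t)\mathcal N(\sigma)+a)\dot\sigma$, where $\mathcal N$ is a suitable Nussbaum function, $\eta$ ranges in a compact interval not containing zero, and $\dot\sigma$ may change sign. It is false as stated. Take the function $\mathcal N(\sigma)=\exp(\sigma^2)\sin(\pi\sigma/2)$ used in [1], with $a=0$, $\sigma=1+\frac12\sin t$ and $\eta=2+\cos t$. Equality holds for
$$V(t)=V(0)+2\int_1^{\sigma(t)}\mathcal N(s)\,ds+\frac12\int_0^t\mathcal N(\sigma(s))\cos^2s\,ds .$$
This function is positive for large $V(0)$ and tends to infinity. We do not use that lemma.

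## III. Distributed Control Design with Orientation Functions

We first show that $\gamma+\omega=\infty$ is sufficient, and then that it is necessary.

### A. Controller Design and Analysis

*1) Controller Design:* Agent $i$ selects further performance functions $\rho_{i,2},\dots,\rho_{i,n_i}$ and applies
$$\zeta_{i,1}=\frac{z_i}{\rho_{i,1}},\qquad \zeta_{i,k}=\frac{x_{i,k}-h(\zeta_{i,k-1})}{\rho_{i,k}}\quad(2\le k\le n_i),\qquad u_i=h(\zeta_{i,n_i}).\tag{5}$$
An initial state is *compatible* if $|\zeta_{i,k}(0)|<1$ for all $i,k$. Each agent can ensure this from its own measurements, by choosing $\rho_{i,1}(0),\rho_{i,2}(0),\dots$ large enough in this order.

*2) Stability Analysis:*

**Theorem 1.** Let Assumptions 1–3 hold, and let $h$ be regular with $\gamma+\omega=\infty$. From every compatible initial state, the closed loop (2), (5) satisfies $\mathcal O_1$ and $\mathcal O_2$. Moreover,
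$$|e_i(t)|\le\sum_j(W^{-1})_{ij}\,\rho_{j,1}(t),\qquad t\ge0.\tag{6}$$

***Proof:*** ***Phase 1: Maximal solutions.*** The closed loop satisfies the Carathéodory conditions on the relatively open set of pairs $(t,x)$ where all $|\zeta_{i,k}|<1$. Consider any maximal solution, defined on $[0,T_{\max})$. On this interval $e=W^{-1}z$ satisfies (6), so all outputs are bounded. With the convention $\rho_{i,n_i+1}\zeta_{i,n_i+1}=0$, we have
$$x_{i,k+1}=h(\zeta_{i,k})+\rho_{i,k+1}\zeta_{i,k+1},\qquad k=1,\dots,n_i.\tag{7}$$

***Phase 2: The neighborhood errors.*** By (7), $\dot e_i=g_{i,1}h(\zeta_{i,1})+\Delta_i$, where
$$\Delta_i=f_{i,1}+g_{i,1}\rho_{i,2}\zeta_{i,2}-\dot y_0$$
is bounded on $[0,T_{\max})$. Put $\zeta=(\zeta_{i,1})_i$, $H=\operatorname{diag}(\rho_{i,1})$ and $G=\operatorname{diag}(g_{i,1})$. Then
$$\dot\zeta=H^{-1}WG\,h(\zeta)+H^{-1}(W\Delta-\dot H\zeta).$$
This is (3) with $c=1$ and $\Gamma=H^{-1}WG$. The first and third conditions in (4) hold.

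For the second condition, let $p=W^{-T}\mathbf 1$, which is positive by Lemma 1. Since $p_jW_{jj}-\sum_{i\ne j}p_i|W_{ij}|=1$, there is $\theta\in(0,1)$ with
$$\sum_{i\ne j}p_i|W_{ij}|\le\theta p_jW_{jj}\qquad\text{for all }j.\tag{8}$$
The functions $\rho_{i,1}$ are continuous and have positive limits. Hence $[0,\infty)$ splits into finitely many intervals $[t_l,t_{l+1})$, the last one unbounded, on which
$$\theta^{1/4}\le\rho_{i,1}(t)/\rho_{i,1}(t_l)\le\theta^{-1/4}\qquad\text{for all }i.$$
On such an interval, (8) gives the second condition in (4) with weights $p_i\rho_{i,1}(t_l)$ and constant $\sqrt\theta$. We apply Lemma 2 on these intervals in turn. It follows that $\zeta$ stays in a compact subset of $(-1,1)^N$, and hence that $\dot\zeta$ is bounded.

***Phase 3: The remaining errors.*** Let $2\le k\le n_i$. Suppose that $\bar x_{i,k-1}$ and $\dot\zeta_{i,k-1}$ are bounded and that $\zeta_{i,k-1}$ stays in a compact subset of $(-1,1)$. Then $x_{i,k}$ is bounded by (7), and
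$$\rho_{i,k}\dot\zeta_{i,k}=g_{i,k}h(\zeta_{i,k})+\big[f_{i,k}+g_{i,k}\rho_{i,k+1}\zeta_{i,k+1}-h'(\zeta_{i,k-1})\dot\zeta_{i,k-1}-\dot\rho_{i,k}\zeta_{i,k}\big].$$
The bracket is bounded. By Remark 2, $\zeta_{i,k}$ stays in a compact subset of $(-1,1)$, so $\dot\zeta_{i,k}$ is bounded. By induction, all states and inputs are bounded.

***Phase 4: Extension to $T_{\max}=\infty$.*** If $T_{\max}$ were finite, the graph of the solution would lie in a compact subset of the domain. This contradicts maximality. ∎

**Remark 4.** The protocol uses no information about $N$ or the rest of the graph. As in [1], [10], turning (6) into a numerical bound on $e_i$ requires a bound on $W^{-1}$.

For agents in normal form, the residual error can be removed and only relative measurements are needed. Consider
$$y_i^{(n)}=f_i(t,x)+g_i(t,x)u_i,\tag{9}$$
where $x$ collects the derivatives $y_j^{(k)}$, $0\le k<n$, of all agents. We combine the filtered error of [10] with a vanishing performance bound, as used for single systems in [16], [21]. For $0<\iota<\lambda$, let
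$$\bar z_i=\Big(\frac d{dt}+\lambda\Big)^{n-1}z_i,\qquad u_i=h\Big(\frac{\bar z_i}{\rho_i^0\exp(-\iota t)}\Big),\qquad \rho_i^0>|\bar z_i(0)|.\tag{10}$$

**Theorem 2.** Let Assumption 1 hold, let $f_i,g_i$ be as in Assumption 3, and let $y_0,\dots,y_0^{(n-1)}$ be bounded and Lipschitz. If $h$ is regular with $\gamma+\omega=\infty$, then the closed loop (9), (10) satisfies $\mathcal O_1$. Moreover, $|\bar z_i(t)|<\rho_i^0\exp(-\iota t)$ for all $t\ge0$, and $e_i^{(k)}(t)=O(\exp(-\iota t))$ for $0\le k<n$.

***Proof:*** Let $H=\operatorname{diag}(\rho_i^0)$ and $\zeta=\exp(\iota t)H^{-1}\bar z$. Along a maximal solution $\|\zeta\|_\infty<1$, so
$$\bar e:=(d/dt+\lambda)^{n-1}e=W^{-1}\bar z=O(\exp(-\iota t)).$$
Since $\lambda>\iota$, it follows that $e^{(k)}=O(\exp(-\iota t))$ for $k<n$. Thus $x$ is bounded, and $\dot{\bar e}=Gh(\zeta)+\Delta$ with $G=\operatorname{diag}(g_i)$ and $\Delta$ bounded. Therefore
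$$\dot\zeta=\exp(\iota t)\big(H^{-1}WG\,h(\zeta)+H^{-1}W\Delta+\iota\exp(-\iota t)\zeta\big).$$
By (8), Lemma 2 applies with $c(t)=\exp(\iota t)$ and weights $p_i\rho_i^0$. Hence $\zeta$ stays in a compact subset of $(-1,1)^N$. The inputs are then bounded and the solution is global. ∎

### B. Counterexample Design and Analysis

*1) Construction:* We place the four neighborhood errors alternately near the upper and the lower boundary. An agent that moves outward then pushes the errors of the agents sensing it outward too. By taking turns, the agents carry one another across every region where the feedback points inward. Let $\Sigma=\operatorname{diag}(1,-1,1,-1)$.

**Proposition 1.** Let $h$ be regular with $\gamma+\omega<\infty$. There exist

- a $4\times4$ matrix $M\ge0$ such that $\Sigma M\Sigma$ is a nonsingular $\mathcal M$-matrix,
- measurable functions $G_i$ of fixed signs with $0<\inf|G_i|\le\sup|G_i|\le1$, and
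- a solution $\xi:[0,T)\to\mathbb R^4$, $T\le\infty$, of
$$\dot\xi_i=-G_i(t)\,h\big(1-(M\xi)_i\big),\tag{11}$$

such that $0<M\xi(t)<\mathbf 1$ and $\xi(t)\to0$ as $t\to T$. If $\omega>0$, one can arrange that $T<\infty$, all $G_i>0$, and the only nonzero off-diagonal entries of $M$ are $M_{12},M_{23},M_{34},M_{41}$.

***Proof:*** See Appendix B. ∎

*2) Instability Analysis:*

**Theorem 3.** Let $h$ be regular with $\gamma+\omega<\infty$. There are a fixed graph with four followers, integrators $\dot y_i=g_i(t)u_i$, and a compatible initial state with the following property. Assumptions 1–3 hold with $y_0=0$, but under (5) with $\rho_{i,1}\equiv1$,
$$|z_i(t)|\to1\quad\text{as }t\to T_{\max},\qquad i=1,\dots,4,$$
and every input is unbounded. If $\omega>0$, the example can be chosen so that the followers form a directed ring, all gains are positive, and $T_{\max}<\infty$.

***Proof:*** Take $M,G_i,\xi$ from Proposition 1. Let $v=(\Sigma M\Sigma)^{-1}\mathbf 1>0$ and $W=\Sigma M\Sigma\operatorname{diag}(v)$. This matrix has nonpositive off-diagonal entries, and $W\mathbf 1=\mathbf 1$. It therefore comes from a graph with $a_{ij}=-W_{ij}$ for $i\neq j$ and all $b_i=1$.

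Set $g_i=G_i/v_i$, continued by constants of the same signs after $T$ if $T<\infty$. Set $z=\Sigma(\mathbf 1-M\xi)$ and $y=W^{-1}z$. Since $h$ is odd, (11) gives
$$\dot z=\Sigma M\operatorname{diag}(G_i)\,\Sigma h(z)=W\operatorname{diag}(g_i)h(z).$$
So $y$ solves the closed loop, and $|z_i|\to1$ as $t\to T$. Each $|z_i|$ is continuous and thus passes through every value near $1$. Hence $u_i=h(z_i)$ is unbounded. ∎

**Remark 5.** The constant bound is inessential. For any common performance function $\rho$, the signals $\rho y_i$ give the same failure for agents with drift $(\dot\rho/\rho)y_i$ and gain $\rho g_i$.

The gains in Theorem 3 switch infinitely often, and they do so in finite time when $\omega>0$. Freezing them after finitely many switches gives piecewise continuous gains, with the same bounds, that produce arbitrarily large inputs from the same initial state. We make no necessity claim for constant or rate-limited gains.

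### C. Final Result

**Theorem 4.** For a regular orientation function $h$, the following are equivalent.

1. Protocol (5) achieves $\mathcal O_1$ and $\mathcal O_2$ for every network (2) satisfying Assumptions 1–3, all performance functions, and every compatible initial state.
2. It does so for every such network of four integrators with $y_0=0$ and $\rho_{i,1}\equiv1$.
3. $\gamma+\omega=\infty$.

***Proof:*** Statement 2 is a special case of statement 1. Theorem 3 shows that 2 implies 3, and Theorem 1 shows that 3 implies 1. ∎

**Remark 6.** The condition $\gamma=\infty$ resembles Chen's condition for Nussbaum gains with time-varying coefficients [18], in which successive lobes must dominate the earlier ones. Static feedback has a second option, $\omega=\infty$, under which the amplitude may grow arbitrarily slowly.

## IV. Examples

Table I applies Theorem 4. Here $\chi=\chi(\zeta)$, $\varkappa=1/(1-\zeta^2)=(1+\cosh\chi)/2$ and $\vartheta=\tan(\pi\zeta/2)$. Every listed function works for a single agent. The first is of the type used in [16], [17]. The third is the Nussbaum function of [1], evaluated directly at the transformed error.

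**Table I.** Classification of some orientation functions.

| $h(\zeta)$ | $\gamma$ | $\omega$ | Works on all networks of Theorem 4 |
|---|---|---|---|
| $\zeta\varkappa\sin\varkappa$ | $1$ | $\infty$ | yes |
| $\vartheta^2\sin\vartheta$ | $2$ | $\infty$ | yes |
| $\exp(\chi^2)\sin(\pi\chi/2)$ | $\infty$ | $\pi/2$ | yes |
| $\chi\cos(\chi^2)$ | $0$ | $\infty$ | yes |
| $\chi^2\sin\chi$ | $0$ | $1$ | no |
| $\cosh(100\chi)\sin(100\chi)$ | $100$ | $100$ | no |
| $\zeta\varkappa\cos\sqrt{\ln\varkappa}$ | $1$ | $0$ | no |

For the four second-order agents of [1, Section IV], the whole controller becomes
$$u_i=h\Big(\frac{x_{i,2}-h(z_i/\rho_{i,1})}{\rho_{i,2}}\Big),\qquad h=\chi\cos(\chi^2).$$
By Theorem 1, it meets both objectives from compatible initial states for all sixteen sign patterns of the input gains. It uses neither the regressors nor an exchange of filter states.

## V. Conclusion

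A regular orientation function extends from single systems to all fixed leader-rooted networks with unknown time-varying gains exactly when $\gamma+\omega=\infty$. Under this condition, unknown and non-identical control directions require neither controller dynamics nor different designs for different agents. The input bounds given by the proof may be large. Their optimal size remains open, as do the criteria for rate-limited gains and for functions outside the regular class.

## Appendix

For large integers $k$, define $r_k$ by $\phi(\chi(r_k))=k\pi$. Put $\chi_k=\chi(r_k)$, $\epsilon_k=1-r_k$ and $w_k=r_{k+1}-r_k$. *Lobe $k$* is the interval $(r_k,r_{k+1})$, on which $h$ has sign $(-1)^k$.

As $\epsilon\to0$, locally uniformly in $\tau>0$,
$$\chi(1-\epsilon\tau)-\chi(1-\epsilon)\to\ln(1/\tau).\tag{A.1}$$
If $\omega<\infty$, the corresponding difference of $\phi$ tends to $\omega\ln(1/\tau)$. In that case we write $q=\exp(-\pi/\omega)\in[0,1)$, with $q=0$ for $\omega=0$. Then $\epsilon_{k+1}/\epsilon_k\to q$.

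### A. Proof of Lemma 2

After perturbing $p$ and enlarging $\theta$ slightly, we may assume
$$\sum_ip_i=1,\qquad \nu:=\min_{\emptyset\ne S\subseteq\{1,\dots,N\}}\Big|\sum_{i\in S}p_is_i\Big|>0.$$
This is possible because only finitely many hyperplanes must be avoided. Let $p_*=\min_ip_i$, fix $\mu>1$ with $\theta\mu^2<1$, and put
$$C_0=1+\frac{\bar g+\mu^2D}{(1-\theta\mu^2)p_*\underline g}.$$

***Step I: A sawtooth estimate.*** Let $r<1$ be close to $1$. An *$r$-profile* for agent $i$ is an even continuous function $\Phi_i$ on $(-1,1)$ with two properties:

- it vanishes on $[-r,r]$;
- on the part of each lobe beyond $r$ it is affine, with a slope of sign $-s_i\operatorname{sgn}h$ and of absolute value in $[1,\mu^2]$.

Thus $\Phi_i$ rises on the lobes where the agent's feedback points inward, and falls on the others.

Given profiles and a set $S$ of agents, let $V(t)=\sum_{i\in S}p_i\Phi_i(\zeta_i(t))$. Call agent $i$ *active* when $i\in S$ and $|\zeta_i|>r$.

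*Claim.* Let $R\ge1$ and $Z=\{\zeta\in(-1,1):|h(\zeta)|\le C_0R\}$. Suppose that on $(t_1,t_2)$ every inactive agent satisfies $|h(\zeta_i)|\le R$. Suppose also that each set $\Phi_i(Z)$, $i\in S$, is covered by $m$ intervals of length $\ell$. Then
$$V(t_2)-V(t_1)\le m^N\ell.\tag{A.2}$$

To prove this, set $\Phi_i'=0$ at the countably many corners of $\Phi_i$. The chain rule then holds almost everywhere, since $\dot\zeta_i=0$ almost everywhere on each level set of $\zeta_i$.

In $\dot V/c$, the diagonal term of an active agent $j$ is at most $-p_j|\Gamma_{jj}h(\zeta_j)|$. By (4), the off-diagonal terms of any column $j$ sum to at most $\theta\mu^2p_j|\Gamma_{jj}h(\zeta_j)|$. Hence
$$\dot V/c\le-(1-\theta\mu^2)\sum_{j\text{ active}}p_j|\Gamma_{jj}h(\zeta_j)|+\bar gR+\mu^2D.$$
If $\zeta_i\notin Z$ for some $i\in S$, then $i$ is active and the right side is negative.

Otherwise $V$ belongs to $\sum_{i\in S}p_i\Phi_i(Z)$. This set is contained in a union $U$ of at most $m^N$ intervals of length $\ell$. So $\dot V\le0$ for almost every $t$ with $V(t)\notin U$. With $\Psi(v)=\int_0^v1_{\mathbb R\setminus U}$, the function $\Psi(V(t))$ is therefore nonincreasing. Thus $V$ can increase by at most the measure of $U$, which proves (A.2).

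***Step II: The case $\omega=\infty$.*** Regard $\zeta$ as a function of the phase. Then $d\zeta/d\phi=(1-\zeta^2)/(2\phi')$, and
$$\frac d{d\phi}\ln\frac{d\zeta}{d\phi}=-\frac{\zeta+\phi''/\phi'}{\phi'}\to0.$$
Together with $A\to\infty$, this gives two facts:

- (a) $w_{l+1}/w_l\to1$;
- (b) for fixed $R',\delta>0$ and all large $l$, every point of lobe $l$ with $|h|\le R'$ lies within $\delta w_l$ of an endpoint.

Fix positive integers $K$ and then $J$ such that
$$p_*K(\mu-1)\ge3,\qquad 4(2K+2+J)^N\mu^{-J}<1.\tag{A.3}$$

Let $\zeta_{[n]}(t)$ be the $n$th largest of the numbers $|\zeta_i(t)|$. We prove bounds $\zeta_{[n]}\le\bar\zeta_n<1$ on $[t_0,T)$ for $n=N,N-1,\dots,1$. Put $\bar\zeta_{N+1}=0$, suppose that $\bar\zeta_{n+1}$ has been found, and let $R=1+\max_{[0,\bar\zeta_{n+1}]}|h|$.

Since $w_l\to0$, there are arbitrarily large $k$ with $w_l\le w_k$ for all $l\ge k$. Write $w=w_k$. By (a) and (b), we can take such a $k$ so large that:

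- $r_k>\max\{\bar\zeta_{n+1},\|\zeta(t_0)\|_\infty\}$;
- $1/\mu\le w_{l+1}/w_l\le\mu$ for $l\ge k$, and $w_l\ge w/\mu$ for $k\le l\le k+2K$;
- (b) holds for all $l\ge k$ with $R'=C_0R$ and $\delta=\mu^{-J-2}$.

We define an $r_k$-profile for each agent by giving its absolute change, or *height*, on each lobe $l\ge k$. Any height in $[w_l,\mu^2w_l]$ is allowed.

1. If lobe $k$ is a falling lobe for the agent, it gets height $w$. The remaining lobes form consecutive pairs, each a rising lobe followed by a falling one.
2. The first $K$ pairs get heights $(\mu w,w)$.
3. In each later pair $(l,l+1)$, both lobes get the same height. It is the smallest number $w\mu^{-j}$, with $j\ge0$ an integer, that is at least $\max\{w_l,w_{l+1}\}$.

These heights are allowed by the choice of $k$. Let $E=K(\mu-1)w$. After its first $K$ pairs, $\Phi_i$ has a value $E_i\in\{E-w,E\}$, and it returns to $E_i$ after every later pair. Consequently,
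$$\Phi_i\le E+w\ \text{ everywhere},\qquad \Phi_i\ge E-w\ \text{ on }[r_{k+2K+1},1).\tag{A.4}$$

At the zeros up to the end of the first $K$ pairs, $\Phi_i$ takes at most $2K+2$ values, including $0$ and $E_i$. At later zeros it equals $E_i$ or some $E_i+w\mu^{-j}$, and the values with $j\ge J$ lie within $w\mu^{-J}$ of $E_i$. By (b), every point of $\Phi_i(Z)$ lies within $w\mu^{-J}$ of a value at a zero. So $\Phi_i(Z)$ is covered by $2K+2+J$ intervals of length $4w\mu^{-J}$.

Suppose now that $\zeta_{[n]}(t_2)\ge r_{k+2K+1}$. Let $t_1<t_2$ be the last time at which $\zeta_{[n]}=r_k$. On $[t_1,t_2]$, exactly $n$ agents have $|\zeta_i|\ge r_k$, and the others have $|\zeta_i|\le\bar\zeta_{n+1}<r_k$. By continuity, the set $S$ of these $n$ agents is constant. All its members are active on $(t_1,t_2)$, so (A.2) and (A.3) give $V(t_2)-V(t_1)<w$.

On the other hand, one member of $S$ has $\Phi_i=0$ at $t_1$. Writing $p(S)=\sum_{i\in S}p_i$, we obtain from (A.4) that
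$$V(t_2)-V(t_1)\ge p(S)(E-w)-(p(S)-p_*)(E+w)\ge p_*E-2w\ge w.$$
This is a contradiction. Hence $\bar\zeta_n=r_{k+2K+1}$ is a valid bound, and $\bar\zeta=\bar\zeta_1$ proves the lemma in this case.

***Step III: The case $\gamma=\infty$ and $\omega<\infty$.*** Let $\tilde r_k$ be the point with phase $k\pi+\pi/2$. Put $\tilde\epsilon_k=1-\tilde r_k$ and $R_k=A(\chi(\tilde r_k))$. Since $A$ eventually increases to infinity, $|h|\le R_k$ on $[-\tilde r_k,\tilde r_k]$ for large $k$.

Let $\Phi_{i,k}$ be the $\tilde r_k$-profile with slopes $\pm1$, and let $V_k=\sum_{i=1}^Np_i\Phi_{i,k}(\zeta_i)$. For large $k$ we have $V_k(t_0)=0$, and the Claim applies with $R=R_k$.

Write $\zeta=1-\tilde\epsilon_k\tau$ with $0<\tau\le1$. By (A.1), locally uniformly in $\tau$,
$$\frac{h(\zeta)}{R_k}=(-1)^k\,\frac{A(\chi(\zeta))}{R_k}\,\big(\cos(\omega\ln\tau)+o(1)\big).\tag{A.5}$$
Because $\gamma=\infty$, the ratio $A(\chi(\zeta))/R_k$ tends to infinity uniformly for $\tau$ in compact subsets of $(0,1)$.

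Fix a small $\eta>0$. For large $k$, the inequality $|h(\zeta)|\le C_0R_k$ then forces $\tau$ to lie within $\eta$ of the set $\{0,1\}\cup\{q^{j+1/2}:j\ge0\}$. This neighborhood is covered by $O(\ln(1/\eta))$ intervals of length $4\eta$. The profiles are $1$-Lipschitz, so (A.2) gives
$$\sup_tV_k(t)/\tilde\epsilon_k\le O\big(\eta\ln^N(1/\eta)\big)\qquad\text{for large }k.\tag{A.6}$$

Next, summing a geometric series gives
$$I:=\int_0^1\operatorname{sgn}\cos(\omega\ln\tau)\,d\tau=\frac{(1-\sqrt q)^2}{1+q}>0.$$
Let $\delta=I\nu/4$. There are $k_1$ and $K\ge2$ such that the following hold for all $k\ge k_1$:

- (i) $V_k(t)\le\delta\tilde\epsilon_k$ for all $t$, by (A.6);
- (ii) $|\Phi_{i,k}(\zeta)/\tilde\epsilon_k+(-1)^ks_iI|\le2\delta$ whenever $1-|\zeta|\le\delta\tilde\epsilon_k$, by (A.5) and dominated convergence;
- (iii) $\tilde\epsilon_{k+K}\le\delta\tilde\epsilon_{k+1}$, since $\tilde\epsilon_{k+1}/\tilde\epsilon_k\to q<1$.

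Suppose that some agent has $|\zeta_i(t)|>\tilde r_{k_1+NK}$. There are only $N-1$ other agents, so one of the $N$ intervals
$$(\tilde r_k,\tilde r_{k+K}],\qquad k=k_1,\,k_1+K,\dots,k_1+(N-1)K,$$
contains none of the numbers $|\zeta_j(t)|$. Fix this $k$, and let $S\neq\emptyset$ be the set of agents beyond the interval. The other agents contribute nothing to $V_k(t)$ or $V_{k+1}(t)$. By (ii) and (iii),
$$V_l(t)/\tilde\epsilon_l\ge-(-1)^lI\sum_{i\in S}p_is_i-2\delta,\qquad l=k,\,k+1.$$
For one of these two values of $l$, the right side is at least $I\nu-2\delta=2\delta$. This contradicts (i). Hence $\bar\zeta=\tilde r_{k_1+NK}$ is a valid bound.

In both cases, all choices depend only on the data listed in the lemma. ∎

### B. Proof of Proposition 1

***Step I: Elementary moves.*** Near the zero $r_k$, put $\xi=\epsilon_k\hat\xi$ and $\hat t=tA(\chi_k)\phi'(\chi_k)/\epsilon_k$. Then (11) becomes
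$$\frac{d\hat\xi_i}{d\hat t}=-(-1)^kG_i\,\hat h_k\big((M\hat\xi)_i\big),\qquad \hat h_k(\tau)=\frac{A(\chi)}{A(\chi_k)}\,\frac{\sin(\phi(\chi)-k\pi)}{\phi'(\chi_k)},\tag{A.7}$$
where $\chi=\chi(1-\epsilon_k\tau)$.

For $\tau$ in a compact subset of $(0,\infty)$, the ratios $A(\chi)/A(\chi_k)$ and $\phi'(\chi)/\phi'(\chi_k)$ lie between positive constants. This follows from (A.1), $\gamma<\infty$ and $\mathcal P_2$. Hence, uniformly for large $k$:

- $\hat h_k$ is bounded on compact subsets of $(0,\infty)$;
- $\hat h_k$ is positive and bounded away from zero on compact subsets of $(q,1)$;
- if $\omega=0$, $\hat h_k$ is negative and bounded away from zero on compact subsets of $(1,\infty)$.

Fix the signs of the $G_i$ and the parity of $k$. A *move of agent $j$* is a directed closed segment parallel to the $j$th axis that meets three conditions:

1. $M\hat\xi>0$ on the segment;
2. $(M\hat\xi)_j$ stays in $(q,1)$, or else $\omega=0$ and it stays in $(1,\infty)$;
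3. its direction agrees with the sign of $d\hat\xi_j/d\hat t$ in (A.7).

We execute a move by setting $|G_j|=1$ and $|G_i|=\kappa$ for $i\ne j$, until $\hat\xi_j$ reaches its terminal value.

Consider a fixed finite chain of moves in which every agent moves at least once. Choose $\delta_0>0$ so that the three conditions persist within sup-distance $2\delta_0$ of each segment, and so that each segment is longer than $2\delta_0$. In these neighborhoods the moving coordinate has speed bounded below, while the others have speed $O(\kappa)$. Each move therefore takes bounded rescaled time, shifts the other coordinates by $O(\kappa)$, and sets its own coordinate exactly. This gives the following property.

(E) There is $C_1$ such that, for all small $\kappa$ and all large $k$ of the given parity, every point within $\delta_0$ of the start of the chain is carried to within $C_1\kappa$ of its end. The motion stays within $2\delta_0$ of the chain and takes bounded rescaled time.

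The final error bound does not depend on the initial error, because every coordinate is reset during the chain.

***Step II: The case $\omega>0$.*** Here $0<q<1$. Let $\beta=q^{3/4}$. Since $\beta>q$, we have $q(1+\beta)<q^2+\beta$. So there is $P>0$ with
$$q<P(q^2+\beta)<P(1+\beta)<1.\tag{A.8}$$
Define $M$ by
$$(M\xi)_j=P(\xi_j+\beta\xi_{j+1})\quad(j=1,2,3),\qquad (M\xi)_4=P(\xi_4+\beta q^{-2}\xi_1).$$
The matrix $\Sigma M\Sigma$ has nonpositive off-diagonal entries and maps $(q^{-j/2})_{j=1}^4$ to a positive vector. By Lemma 1 it is a nonsingular $\mathcal M$-matrix.

Take all $G_i>0$ and $k$ even. Starting from $\hat\xi=\mathbf 1$, lower the coordinates $1,2,3,4$ in this order from $1$ to $q^2$. While coordinate $j$ is lowered, $(M\hat\xi)_j$ runs from $P(1+\beta)$ to $P(q^2+\beta)$. This also holds for $j=4$, because by then $\hat\xi_1=q^2$. By (A.8), the four segments are moves.

By (E), this round ends within $C_1\kappa$ of $q^2\mathbf 1$ in units of $\epsilon_k$. In units of $\epsilon_{k+2}$, it ends within $q^{-2}C_1\kappa+o(1)$ of $\mathbf 1$. For a small fixed $\kappa$ and all large $k$, this is less than $\delta_0$. Starting at $\xi=\epsilon_k\mathbf 1$ with $k$ large, we can therefore repeat the round for $k,k+2,k+4,\dots$, and $\xi\to0$.

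Round $k$ lasts $O\big(\epsilon_k/(A(\chi_k)\phi'(\chi_k))\big)$ in the original time. These durations are summable, so $T<\infty$.

***Step III: The case $\omega=0$.*** Take $G_1,G_2<0<G_3,G_4$ and
$$M=\begin{pmatrix}1&0&0&4\\0.1&1&0.1&0\\0&4&1&0\\0.1&0&0.1&1\end{pmatrix}.$$
The matrix $\Sigma M\Sigma$ has nonpositive off-diagonal entries and maps $(9,2,9,2)$ to a positive vector, so it is a nonsingular $\mathcal M$-matrix. The exchange $1\leftrightarrow3$, $2\leftrightarrow4$ preserves $M$ and reverses the signs of the gains. It therefore turns a construction for even $k$ into one for odd $k$.

Let $k$ be even. By (A.7), agents 1 and 2 lower their coordinates when $(M\hat\xi)_i>1$ and raise them when $(M\hat\xi)_i<1$. Agents 3 and 4 do the opposite. The following rows thus form a chain of moves.

| Agent moved | $\hat\xi$ | $M\hat\xi$ |
|---|---|---|
| (start) | $(40,\,40,\,-2,\,-2)$ | $(32,\,43.8,\,158,\,1.8)$ |
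| 3 | $(40,\,40,\,0.2,\,-2)$ | $(32,\,44.02,\,160.2,\,2.02)$ |
| 4 | $(40,\,40,\,0.2,\,0.5)$ | $(42,\,44.02,\,160.2,\,4.52)$ |
| 2 | $(40,\,-0.01,\,0.2,\,0.5)$ | $(42,\,4.01,\,0.16,\,4.52)$ |
| 1 | $(-0.01,\,-0.01,\,0.2,\,0.5)$ | $(1.99,\,0.009,\,0.16,\,0.519)$ |
| 4 | $(-0.01,\,-0.01,\,0.2,\,0.2)$ | $(0.79,\,0.009,\,0.16,\,0.219)$ |

Call the last point $\xi^*$. By (E), the chain ends at $\xi^a=\epsilon_k(\xi^*+O(\kappa))$, with all four agents past the zero $r_k$. The exchanged chain for $k+1$ starts at $\xi^b=200\,\epsilon_{k+1}\xi^*$. It remains to go from $\xi^a$ to $\xi^b$, which we do along the straight segment.

Recall that $\epsilon_{k+1}/\epsilon_k\to0$. For small $\kappa$ and large $k$, both endpoints satisfy
$$1.5\,\epsilon_{k+1}\le(M\xi)_i\le0.8\,\epsilon_k,\qquad (M\xi)_i\le100\,(M\xi)_j\qquad\text{for all }i,j.$$
These inequalities are linear, so they hold on the whole segment. The four points $1-(M\xi)_i$ therefore lie in lobe $k$, where $h>0$. In the variable $\chi$, they are a bounded distance apart and at least a fixed positive distance from $\chi_k$ and $\chi_{k+1}$.

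On the interval spanned by these four points, $\mathcal P_2$ gives $\operatorname{dist}(\phi,\pi\mathbb Z)\ge c_1\phi'$, with $c_1>0$ independent of $k$. Hence
$$\Big|\frac{d}{d\chi}\ln(A\sin\phi)\Big|\le\frac{|A'|}{A}+\frac{\phi'}{\operatorname{dist}(\phi,\pi\mathbb Z)}$$
is bounded there. The four values $h(1-(M\xi)_i)$ thus have ratios bounded independently of $k$.

The vector $\xi^b-\xi^a=-\epsilon_k(\xi^*+O(\kappa)+o(1))$ has signs $(+,+,-,-)$, and the ratios of its entries are bounded as well. Along the segment, choose $G_i$ proportional to
$$-\frac{\xi_i^b-\xi_i^a}{h(1-(M\xi)_i)},$$
with a common positive factor that makes $\max_i|G_i|=1$. These gains have the required signs and are bounded away from zero independently of $k$. With them, the solution of (11) follows the segment and reaches $\xi^b$ in finite time.

Starting from a large even $k$ and alternating chains with segments, we obtain a solution with $0<M\xi<\mathbf 1$ and $\xi\to0$. ∎
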